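# Closed-Form Estimation in CPDAGs from Incomplete Data via Strong d-Convex Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strong d-convex sets describe which variables can be removed from a complete sample. This paper asks what they describe when variables are missing from only part of the sample. A multinomial or Gaussian Bayesian network is fitted to complete cases together with further samples, each recording a subset of the variables. We prove a dichotomy. If every recorded subset is strongly d-convex and any two are d-separated by their intersection, the maximum likelihood estimator is rational in the data. In every other case it cannot be expressed by radicals. For multinomial networks, this failure occurs at almost every individual table of counts. The criterion can be checked on the CPDAG in polynomial time.

**Keywords:** CPDAG; Estimate collapsibility; Incomplete data; Solvability by radicals; Strong d-convex set

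## 1 Introduction

With complete data, the maximum likelihood estimator (MLE) of a Bayesian network has an explicit formula. So does every causal effect allowed by its completed partially directed acyclic graph (CPDAG). Kim and Kim (2006) and Xie and Geng (2009) studied when this estimator commutes with marginalization. Deng et al. (2026) described the sets with this property as the strong d-convex sets, and applied their hulls to causal effect estimation.

In practice, complete cases often come with cheaper samples that record fewer variables. The classical route to an explicit MLE is then to factor the likelihood into complete-data likelihoods (Anderson, 1957; Rubin, 1974). Andersson and Perlman (1991) and Perlman and Wu (1999) obtained such factorizations for non-nested patterns by imposing conditional independences. Related reductions for graphical models appear in Didelez and Pigeot (1998) and Choi et al. (2011). These are sufficient conditions, and they leave open whether a formula of another kind exists when factorization fails.

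Algebraic methods can rule out formulas. Geiger et al. (2006) showed that a discrete undirected graphical model has a rational complete-data MLE only if it is decomposable. They reduced the problem to an unsolvable quintic for the four-cycle, and we follow that general strategy. Huh (2014) and Duarte et al. (2021) described the form of all discrete rational MLEs. The closest work on incomplete data is that of Hoşten and Sullivant (2007), who counted the complex critical points, the ML degree, for saturated models on two variables.

Which patterns of observation, then, leave a given CPDAG with a closed-form MLE? We know of no earlier treatment of this question. Our contributions are the following.

(i) For every DAG, the MLE is either rational or not expressible by radicals, and strong d-convexity decides which (Theorem 2). With one extra sample on $R$, a closed form exists exactly when $R$ is strongly d-convex. Thus factorization in a Markov equivalent DAG is the only source of closed forms.

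(ii) The criterion involves only two patterns at a time (Theorem 1), and a greedy algorithm finds the formula when there is one.

(iii) The dichotomy also holds for almost all individual tables (Theorem 3), and separately for the fitted margin of each pattern (Theorem 4).

Section 2 fixes notation. Section 3 gives the graph theory and the algorithm, and Section 4 proves the dichotomy. Section 5 works through an example, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Causal Graphs

Let $G=(V,E)$ be a DAG with CPDAG $\mathcal G$. We write $pa(v)$ for the parents of $v$, put $fa(v)=pa(v)\cup\{v\}$, and write $An(A)$ for $A$ together with its ancestors. The set $A$ is *ancestral* if $An(A)=A$. A *trek* is a path without colliders. Its *source* is its unique vertex with no incoming edge on the path. A vertex of an undirected graph is *simplicial* if its neighbors are pairwise adjacent.

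We use two facts from Andersson et al. (1997).

**(F1)** The chain components of $\mathcal G$ are induced undirected chordal graphs. Orienting each of them acyclically and without V-structures gives a DAG Markov equivalent to $G$.

**(F2)** Every directed edge $z\to v$ of $\mathcal G$ lies in one of these configurations of $\mathcal G$:

- (a) $w\to z\to v$, with $w,v$ non-adjacent;
- (b) $z\to v\leftarrow w$, with $z,w$ non-adjacent;
- (c) $z\to w\to v$;
- (d) $z-w_1\to v$ and $z-w_2\to v$, with $w_1,w_2$ non-adjacent.

An *inducing path* of $R$ joins non-adjacent $x,y\in R$, has only colliders among its interior vertices in $R$, and has all its colliders in $An(\{x,y\})$. If one exists, no subset of $R\setminus\{x,y\}$ d-separates $x$ and $y$ (Heng et al., 2026, Lemma 1).

**Definition 1** (Deng et al., 2026). A set $R$ is *strongly d-convex* if it has no inducing path, and every V-structure $a\to c\leftarrow b$ with $c\in An(R)$ has $a,b\in R$.

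The second condition restates their linear ordering condition.

### 2.2 Causal Bayesian Networks and Incomplete Data

A *design* is a pair $(G,\mathcal R)$, where $\mathcal R$ is a family of proper subsets of $V$, called *patterns*. There is one sample on $V$ and one on each pattern. Missingness is ignorable, so the log-likelihood is $\ell=\ell_V+\sum_{R\in\mathcal R}\ell_R$. We consider two families.

*Multinomial.* Each variable has finitely many levels, including $0$ and $1$. The parameter $\theta$ consists of the conditional probability tables, and
$$\ell_R=\sum_{x_R}n_R(x_R)\log p_R(x_R).$$

*Gaussian.* The mean is zero, and $\theta$ consists of the regression coefficients and the error variances $\omega_v$. With sample size $n_R$ and scatter matrix $S_R$,
$$-2\ell_R=n_R\log\det\Sigma_{RR}+\operatorname{tr}(S_R\Sigma_{RR}^{-1}).$$

The data vector $u$ lists all counts, or all sample sizes and scatter matrices. When speaking of the MLE, we assume positive complete-case counts, or $n_V>0$ and $S_V$ positive definite.

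A function of $u$ is *solvable* if it is algebraic over $\mathbb C(u)$ and its minimal polynomial has a solvable Galois group. Equivalently, it can be built from $u$ and constants by arithmetic operations and radicals. Solvable functions are closed under these operations.

## 3 Identify the Compatible Patterns

### 3.1 Properties of Compatible Patterns

**Definition 2.** The family $\mathcal R$ is *compatible* with $G$ if every pattern is strongly d-convex and, for all $R,T\in\mathcal R$, the set $R\cap T$ d-separates $R\setminus T$ from $T\setminus R$.

**Definition 3.** An *obstruction* is one of the following in $G$, for patterns $R$ and $T$:

- (O1) a V-structure $a\to c\leftarrow b$ with $c\in An(R)$ and $b\notin R$;
- (O2) a trek between non-adjacent $a,c\in R$ whose interior avoids $R$;
- (O3) a trek between $b\in R\setminus T$ and $c\in T\setminus R$ whose interior avoids $R\cup T$.

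The next two lemmas treat the directed and undirected parts of $\mathcal G$.

**Lemma 1.** Suppose there is no obstruction, and let $R\in\mathcal R$. If $z\to v$ in $\mathcal G$ and $v\in An_G(R)$, then $z\in R$.

*Proof.* Take a counterexample with $v$ earliest in a topological order of $G$, and apply (F2). Case (b) gives (O1). In case (c), $z\to w$ is an earlier counterexample. In case (d), the absence of (O1) gives $w_1,w_2\in R$, so the trek $w_1,z,w_2$ is (O2).

In case (a), minimality gives $w\in R$. Take a directed path
$$w\to z\to v=v_0\to\cdots\to v_k$$
in $G$, where $v_k$ is the first $v_i$ in $R$. Since this is not (O2), $w$ is adjacent to $v_k$. Let $i$ be the least index with $w$ adjacent to $v_i$. Then $i\ge1$, and $w\to v_i\leftarrow v_{i-1}$ is (O1). ∎

**Lemma 2.** Suppose there is no obstruction. Every non-empty induced subgraph $U$ of a chain component has a simplicial vertex $v$ such that each pattern containing $v$ contains all neighbors of $v$ in $U$.

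*Proof.* Chordless paths of $U$ are treks of $G$, because the edges of V-structures are directed in $\mathcal G$. Among the connected components of the graphs $U-R$, for $R\in\mathcal R\cup\{\emptyset\}$, choose an inclusion-minimal one, $C$. Let $N\subseteq R$ be its set of neighbors in $U$.

The set $N$ is complete. Otherwise a shortest path through $C$ between two non-adjacent vertices of $N$ would be (O2).

Let a pattern $T$ meet $C$. Then $N\subseteq T$, since a shortest path through $C$ from a vertex of $N\setminus T$ to $T\cap C$ would be (O3). It follows that $C\subseteq T$, since otherwise a component of $U-T$ would lie strictly inside $C$.

A chordal graph is complete or has two non-adjacent simplicial vertices (Dirac, 1961). Hence the graph induced on $C\cup N$ has a simplicial vertex in $C$, and this vertex has the required properties. ∎

**Theorem 1.** The following are equivalent:

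1. $\mathcal R$ is compatible with $G$.
2. There is no obstruction.
3. All patterns are ancestral in one DAG $G^*$ Markov equivalent to $G$.

*Proof.* (1)⇒(2). Definition 1 excludes (O1). A trek (O2) is an inducing path, and a trek (O3) is open given $R\cap T$.

(2)⇒(3). In each chain component, repeatedly take the vertex given by Lemma 2, direct its remaining edges into it, and remove it. By (F1), this gives an equivalent DAG. By Lemmas 1 and 2, every pattern contains the parents of its vertices.

(3)⇒(1). Two non-adjacent vertices of $R$ are d-separated by the $G^*$-parents of the later one. These parents lie in $R$, so there is no inducing path.

Suppose that $G$ has (O1), with a path $c=c_0\to\cdots\to c_k\in R$, and take $k$ minimal. The path is chordless. If $k\ge1$, then $c_1$ is non-adjacent to $a$ or to $b$, since otherwise it could replace $c$. As $G^*$ has the same V-structures as $G$, the edge $b\to c$ and then each edge of the path keep their directions in $G^*$. This contradicts $b\notin R$.

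Finally, $R\cup T$ is ancestral in $G^*$, and each family in it lies within $R$ or within $T$. Its moral graph therefore has no edge between $R\setminus T$ and $T\setminus R$, which gives the d-separation. ∎

### 3.2 An Algorithm for Identifying Compatible Patterns

The proof gives a variant of the sink elimination of Dor and Tarsi (1992).

**Algorithm 1.** *Input:* a CPDAG $\mathcal G$ and patterns $\mathcal R$.

1. If some $z\to v$ in $\mathcal G$ and some pattern $R$ have $v\in R$ and $z\notin R$, return "incompatible".
2. In each chain component, find a vertex $v$ whose remaining neighbors are pairwise adjacent and lie in every pattern containing $v$. If there is none, return "incompatible".
3. Direct the remaining edges at $v$ into $v$, and remove $v$ from the component.
4. Repeat steps 2–3 until all components are empty, and return the resulting DAG.

**Proposition 1.** Algorithm 1 returns a DAG $G^*$ as in Theorem 1 exactly when $\mathcal R$ is compatible. It takes time $O(|V|^4+|\mathcal R||V|^2)$.

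*Proof.* Any returned DAG satisfies Theorem 1(3). For compatible patterns, Lemmas 1 and 2 show that the algorithm cannot fail. The relation "every pattern containing $v$ contains $z$" can be tabulated in time $O(|\mathcal R||V|^2)$. At most $|V|^2$ candidates are then tested, each in time $O(|V|^2)$. ∎

## 4 Closed-Form Estimation for CPDAGs

We show that every obstruction forces an unsolvable quintic. An obstruction contracts to one of four basic designs, and each basic design specializes to a small likelihood problem that can be treated by hand.

### 4.1 Solutions of the Likelihood Equations

Allow complex data and parameters. Let $\Theta$ be the set of parameters at which all table entries and all $p_R(x_R)$ are non-zero, or all $\omega_v$ and all $\det\Sigma_{RR}$ are non-zero. Put
$$\mathcal L=\{(\theta,u):\theta\in\Theta,\ \partial_\theta\ell=0\}.$$
A *branch* is a holomorphic solution $\theta(u)$ on a connected open set of data.

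The *base data* have no incomplete cases, and have $n_V\equiv1$, or $n_V=1$ and $S_V=I$. The MLE there is a non-degenerate critical point. The implicit function theorem gives a locally unique branch through it, the *principal branch*.

**Lemma 3.** The variety $\mathcal L$ is irreducible. For each polynomial $h(\theta)$, there is a polynomial $m_h(u,Y)$, irreducible over $\mathbb C(u)$, with $m_h(u,h(\theta))=0$ on all of $\mathcal L$.

*Proof.* This is the usual argument for likelihood correspondences (Huh and Sturmfels, 2014). For fixed $\theta\in\Theta$, the score is a linear map of $u$. This map is surjective. Indeed, a tangent vector annihilated by all complete-data scores has $dp=0$, or $d\Sigma=0$. It is then zero, because $\theta$ is recovered by conditioning each variable on its predecessors.

Thus $\mathcal L$ is a vector bundle over $\Theta$. It is irreducible and has the dimension of the data space. Since a branch exists, $\mathbb C(\mathcal L)$ is a finite extension of $\mathbb C(u)$. Take the minimal polynomial of $h$ and clear denominators. ∎

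Call $h$ *solvable* if $m_h$ has a solvable Galois group. This can be tested on any branch. It holds whenever the MLE of $h$ is given by radicals on some open set of real data.

Call $A\subseteq V$ *solvable* if all entries of $p_A$, or of $\Sigma_{AA}$, are solvable. This property depends on $G$ only through $\mathcal G$, since the distribution fitted by the principal branch depends only on the model.

We also use the following consequence of Lemma 3.

**(S)** Suppose $u$ is a linear function of new data $\tilde u$, invertible over $\mathbb C(t)$, and $\theta(t,\tilde u)$ solves the likelihood equations on an open set. If $h$ is solvable, then $h(\theta(t,\tilde u))$ is solvable over $\mathbb C(t,\tilde u)=\mathbb C(t,u)$, because it is a root of $m_h$.

The next lemma is a form of the specialization principle of Galois theory.

**Lemma 4.** If $f$ is solvable and holomorphic near a point, its restriction to any affine subspace through that point is solvable.

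*Proof.* By induction, assume the subspace is $t=0$ in coordinates $(t,u')$. Put $K=\mathbb C(u')$ and write $f=\sum_j f_jt^j$. Take a polynomial relation for $f$ that is not divisible by $t$. Setting $t=0$ shows that $f_0$ is algebraic over $K$. Repeating with $(f-f_0)/t$ shows that every $f_j$ is algebraic, so we may regard $f$ as an element of $\overline K[[t]]$.

The group $\Gamma=\operatorname{Gal}(\overline K/K)$ acts coefficientwise on $\overline K((t))$ and fixes $K(t)$. The orbit of $f$ consists of conjugates of $f$ over $K(t)$. Hence $\Gamma$ acts on it through a subquotient of the Galois group of $f$, which is solvable. Taking constant terms maps this orbit equivariantly onto the conjugates of $f_0$. So the Galois group of $f_0$ is solvable. ∎

### 4.2 Two Quintics

**Lemma 5.** Let $q\in\mathbb C[u][\xi]$ have degree at most five in $\xi$. Suppose that on a line of data with coordinate $\mu$ it equals $Q_0(\xi)+\mu Q_1(\xi)$. Suppose that $Q_0,Q_1$ are coprime, and that $Q_0/Q_1$ has degree five and a triple pole, possibly at infinity. Then no root of $q$ is solvable over $\mathbb C(u)$.

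*Proof.* The specialized quintic is irreducible over $\mathbb C(\mu)$. Its monodromy around $\mu=\infty$ has a cycle of length three. Its Galois group therefore has order divisible by $15$, and so is $A_5$ or $S_5$. The Galois group of a separable specialization of the same degree embeds in the generic group as a permutation group (Lang, 2002, Chapter VII, §2). Hence $q$ is irreducible, and its group contains $A_5$. ∎

**Lemma 6.** Let $(r,s)$ be a holomorphic critical point of
$$\alpha_{-1}\log r+\alpha_1\log s+\alpha_0\log(r+s)+\beta_{-1}\log(1-r)+\beta_1\log(1-s)+\beta_0\log(2-r-s),\tag{1}$$
defined near data with $\alpha_{\pm1},\beta_{\pm1}>0$ and $\alpha_0=\beta_0=0$. Then $r+s$ is not solvable.

*Proof.* Setting $\alpha_0=\beta_0=0$ shows that $r\not\equiv s$. Put
$$\xi=\frac{r+s}{r-s},\qquad \eta=\frac{2-r-s}{r-s},$$
and let $N$ be the sum of the six weights. Up to a constant, (1) equals
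$$\sum_{e=-1}^{1}\{\alpha_e\log(\xi-e)+\beta_e\log(\eta+e)\}-N\log(\xi+\eta).$$
The critical equations are
$$\sum_e\frac{\alpha_e}{\xi-e}=\sum_e\frac{\beta_e}{\eta+e}=\frac N{\xi+\eta}=:\lambda.$$
Define the quadratics $c_e=(\xi^3-\xi)/(\xi-e)$ and $h_e=Nc_e-\sum_f\alpha_fc_f$. Then $\lambda(\eta+e)=N-\lambda(\xi-e)=h_e/c_e$. So $\xi$ is a root of
$$q=h_{-1}h_0h_1\Big(\sum_e\frac{\beta_ec_e}{h_e}-1\Big).$$
Each $h_e$ has leading coefficient $\sum_f\beta_f$, so the coefficient of $\xi^6$ vanishes.

Specialize to $(\alpha_{-1},\alpha_0,\alpha_1)=(-1,1,-1)$ and $(\beta_{-1},\beta_0,\beta_1)=(-\mu,2,\mu)$. Then $h_0=2\xi^2$, $h_{\pm1}=2\xi^2\pm\xi+1$, and
$$q=4\mu\,\xi^3(\xi^2+1)-2(4\xi^4+3\xi^2+1).$$
The second term is non-zero at $0$ and $\pm i$. By Lemma 5, $\xi$ is not solvable.

If $r+s$ were solvable, the critical equations of (1) would give $r$ and $s$ by quadratics. Then $\xi$ would be solvable, a contradiction. ∎

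**Lemma 7.** Fix $k\in\{0,1\}$. Let the $2\times2$ matrix $\Sigma=(\sigma_{ij})$ be a critical point of
$$\log\det\Sigma+\operatorname{tr}(s\Sigma^{-1})+\frac{\tau_1}{\sigma_{11}}+k\log\sigma_{22}+\frac{\tau_2}{\sigma_{22}},\tag{2}$$
holomorphic in $(s_{11},s_{12},s_{22},\tau_1,\tau_2)$. Then neither $\sigma_{11}$ nor $\sigma_{22}$ is solvable.

*Proof.* Put $\xi=\sigma_{12}/\sigma_{11}$, $\eta=\sigma_{12}/\sigma_{22}$ and $e=\tau_2-k\sigma_{22}$. Put also $L=s_{12}+\tau_1\xi$ and $D=s_{22}+\tau_1\xi^2$. Multiplying the gradient on both sides by $\Sigma$ gives
$$\sigma_{11}=s_{11}+\tau_1+e\eta^2,\qquad \sigma_{12}=L+e\eta,\qquad \sigma_{22}=D+e.$$
Since $\sigma_{12}=\eta\sigma_{22}=\xi\sigma_{11}$, these imply
$$\eta D=L,\qquad s_{11}\xi-s_{12}=e\eta(1-\xi\eta),\qquad (1+k)e=\tau_2-kD.$$
Hence $\xi$ is a root of
$$q=(1+k)(s_{11}\xi-s_{12})D^2-(\tau_2-kD)\,L\,(s_{22}-s_{12}\xi).$$

Specialize to $s_{11}=s_{12}=\tau_1=1$, $s_{22}=2$ and $\tau_2=\mu$. Then $Q_1=(\xi+1)(\xi-2)$ and
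$$Q_0=(1+k)(\xi-1)(\xi^2+2)^2-k(\xi^2+2)Q_1.$$
These are coprime, and their ratio has a triple pole at infinity. By Lemma 5, $\xi$ is not solvable.

Either diagonal entry determines $\xi$ by a quadratic:
$$\tau_1\xi^2=(1+k)\sigma_{22}-\tau_2-s_{22},$$
$$(s_{12}+\tau_1\xi)(s_{11}\xi-s_{12})=(\sigma_{11}-s_{11}-\tau_1)(s_{22}-s_{12}\xi).$$
So neither entry is solvable. ∎

### 4.3 Four Basic Designs

| Design | DAG | Patterns |
|---|---|---|
| I | $b\to c$ | $\{b\}$, $\{c\}$ |
| II | $a\to b\to c$ | $\{a,c\}$ |
| III | $a\to c\leftarrow b$ | $\{a,c\}$ |
| IV | $a\to c\leftarrow b$ | $\{c\}$ |

**Lemma 8.** In each basic design, with binary or Gaussian variables, no pattern is solvable.

*Proof.* We restrict the data and use Lemma 4. In design I, the model is symmetric in $b$ and $c$, so it suffices to treat $\{c\}$.

*Binary I.* Write $\pi=p(b=0)$, $r=p(c=0\mid b=0)$ and $s=p(c=0\mid b=1)$. Substitute $n_{\{b\}}(i)=\tilde n_i/t$, and multiply the equation for $\pi$ by $t$. At $t=0$ and $\tilde n_0=\tilde n_1=1$, that equation gives $\pi=1/2$. The other equations are then those of (1).

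With the remaining data at their base values, the Jacobian is block triangular and invertible. So the solution extends holomorphically in $t$ and the data. At $t=0$ and $\tilde n_0=\tilde n_1=1$ we have $p(c=0)=(r+s)/2$. By (S) and Lemmas 4 and 6, $p(c=0)$ is not solvable.

*Binary II and III.* Set $n_{\{a,c\}}(1,\cdot)=0$. Then $\ell$ is the log-likelihood of design I for the law of $(b,c)$ given $a=0$, plus a function of the other parameters. The data for design I are $n'_{\{c\}}(j)=n_{\{a,c\}}(0,j)$ together with
$$\text{II:}\quad n'(i,j)=n_V(+,i,j),\qquad n'_{\{b\}}(i)=-n_V(1,i,+),$$
$$\text{III:}\quad n'(i,j)=n_V(0,i,j),\qquad n'_{\{b\}}(i)=n_V(1,i,+),$$
where $+$ denotes summation. Both linear maps are surjective. Restrict the principal branch to an affine subspace on which the map is bijective. This gives a branch of design I, and negative counts are harmless by Lemma 3. Hence $p(c=0\mid a=0)$ is not solvable.

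*Binary IV.* Restrict to data invariant under flipping $a$ and $b$ together. By local uniqueness, the principal branch is invariant too. So $a$ and $b$ are uniform, and $p(c=0\mid a,b)$ takes one value $r$ when $a=b$ and another value $s$ otherwise. On these parameters, $\ell$ is (1) with six free weights, up to a constant. Thus $p(c=0)=(r+s)/2$ is not solvable.

In the Gaussian cases, set $n_V=1$ and all other $n_R=0$, and write $S=S_V$.

*Gaussian I.* Here $-2\ell$ is (2) with $k=0$.

*Gaussian II and III.* Set $S_{aa}=1$, $S_{ac}=0$ and $S_{\{a,c\}}=\operatorname{diag}(0,\tau_2)$. The incomplete sample contributes $\tau_2/\operatorname{var}(c\mid a)$ to $-2\ell$. This does not involve the coefficient of the edge leaving $a$, so that coefficient is eliminated by least squares. What remains, apart from a term in $\omega_a$, is (2) with $k=0$ for the covariance of $(b,c)$ given $a$. Its data are $s_{12}=S_{bc}$, $s_{22}=S_{cc}$ and
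$$\text{II:}\quad s_{11}=S_{bb},\ \ \tau_1=-S_{ab}^2;\qquad\quad \text{III:}\quad s_{11}=S_{bb}-S_{ab}^2,\ \ \tau_1=S_{ab}^2.$$
These are local coordinates where $S_{ab}\ne0$, and adjoining $S_{ab}$ to them is a quadratic extension. By Lemma 7, $\operatorname{var}(c\mid a)$ is not solvable.

*Gaussian IV.* Restrict to $S$ invariant under exchanging $a$ and $b$. The principal branch is again invariant. Put $d_\pm=(X_a\pm X_b)/\sqrt2$. For invariant parameters, the covariance of $(X_c,d_+)$ is unrestricted. The variable $d_-$ is independent of this pair and has the variance of $d_+$. Hence $-2\ell$ is (2) with $k=1$ and
$$s_{11}=S_{cc},\quad s_{12}=\sqrt2S_{ac},\quad s_{22}=S_{aa}+S_{ab},\quad \tau_1=S_{\{c\}},\quad\tau_2=S_{aa}-S_{ab}.$$
By Lemma 7, $\operatorname{var}(c)$ is not solvable. ∎

### 4.4 Contraction of Designs

**Definition 4.** Choose $W\subseteq V$ and disjoint *blocks* $B_w\ni w$ for $w\in W$, such that each $v\in B_w\setminus\{w\}$ has a parent $f(v)\in B_w$. For $A\subseteq V$, put
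$$A'=\{w\in W:A\cap B_w\neq\emptyset\}.$$
Let $G'$ be the graph on $W$ with $pa_{G'}(w)=pa_G(w)'$. For $\mathcal R_0\subseteq\mathcal R$, the design on $G'$ with patterns $R'$, $R\in\mathcal R_0$, is a *contraction*. In the multinomial case its variables are binary.

All of $B_w$ descends from $w$, so $G'$ is a DAG. Statistically, the contraction is the limit in which every variable in $B_w$ copies $X_w$. This limit lies on the boundary of the model, so the likelihood equations must be rescaled.

**Lemma 9.** If $A$ is solvable in a design, then $A'$ is solvable in each of its contractions.

*Proof.* **Multinomial case.** Let $F$ be the set of configurations that are $0$ outside the blocks and constant, equal to $0$ or $1$, on each block. Its projection $F_A$ is identified with $\{0,1\}^{A'}$.

Call a row $p(\cdot\mid x_{pa(v)})$ *active* if $x_{pa(v)}\in F_{pa(v)}$. An entry of an active row is *regular* if $x_{fa(v)}\in F_{fa(v)}$, and *rare* otherwise. An active row has two regular entries if $v\in W$, and one otherwise. A configuration in $F$ uses only regular entries. Any other configuration uses a rare entry at the first vertex, in topological order, where it departs from $F$.

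Use the following coordinates:

- $\phi$, the level-$1$ entries of the active rows of vertices in $W$, which are the parameters of $G'$;
- $\psi$, the rare entries divided by $t$;
- $\chi$, the rows that are not active.

The remaining entry of each active row is fixed by normalization. Substitute $n_R(x_R)=t\tilde n_R(x_R)$ for $x_R\notin F_R$, including $R=V$, and keep the other counts.

Work near $t=0$ and positive values of the coordinates, with $\phi<1$. Let $p'$ be the distribution on $G'$ with parameter $\phi$. For $x_R\in F_R$, we have $p_R(x_R)=p'_{R'}(x_R)+O(t)$. For $x_R\notin F_R$, the probability is a power of $t$ times a polynomial that is positive at $t=0$. After dropping multiples of $\log t$,
$$\ell=\ell'(\phi)+t\,g(t,\phi,\psi,\chi),$$
where $\ell'$ is the contracted log-likelihood and $g$ is holomorphic. For $t\neq0$, the likelihood equations are equivalent to
$$\partial_\phi\ell=0,\qquad \partial_{\psi,\chi}\,g=0.\tag{3}$$

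Take $t=0$, all rescaled complete counts equal to $1$, and no incomplete cases. Then $\ell'$ has a non-degenerate maximum at $\phi=1/2$. At this $\phi$, up to a constant,
$$g=\sum_j(c_j\log\psi_j-d_j\psi_j)+\sum_l e_l\log\chi_l,$$
with $c_j,d_j,e_l>0$. The linear terms come from normalizing the active rows. This function also has a non-degenerate maximum with positive coordinates.

The Jacobian of (3) is therefore block triangular and invertible. So (3) has a solution holomorphic in $t$ and the rescaled data. For small $t>0$ it lies in $\Theta$, and (S) shows that $p_A$ is solvable along it.

Restrict to $t=0$. Fix all counts outside the sets $F_R$, and all counts for patterns outside $\mathcal R_0$, at the values above. Then $\phi$ is a branch of the contraction, and $p_A$ restricts to $p'_{A'}$ on $F_A$. Lemma 4 finishes this case.

**Gaussian case.** Put $Z_v=(X_v-X_{f(v)})/t$ for $v\in B_w\setminus\{w\}$, and $Z_v=X_v$ otherwise. For $A\subseteq V$, pick $a_w\in A\cap B_w$ for each $w\in A'$. For $t\ne0$, the following variables form a basis of the span of $X_A$:

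- $X_{a_w}$, for $w\in A'$;
- $(X_v-X_{a_w})/t$, for the other $v\in A\cap B_w$;
- $X_v$, for $v\in A$ outside the blocks.

Write this basis as $U_A(t)Z$. The matrix $U_A(t)$ is polynomial in $t$. Rows of the first kind become $Z_w$ at $t=0$. The other rows are linearly independent, do not depend on $t$, and involve only $Z_{V\setminus W}$. Thus $U_A(0)$ has full row rank.

For $t\neq0$, the model is reparametrized by the recursive equations
$$Z_v=\gamma_v^{\mathsf T}U_{pa(v)}(t)Z+\varepsilon_v,\qquad \operatorname{var}(\varepsilon_v)=\tilde\omega_v.$$
Take as new data the sample sizes and the scatter matrices of $Z$ and of the $U_R(t)Z$. Up to a term free of parameters, $\ell$ is then holomorphic near $t=0$, $\gamma=0$, $\tilde\omega=1$. When the new data take the base values,
$$-2\ell=\sum_v\Big\{\log\tilde\omega_v+\frac{1+\|U_{pa(v)}(t)^{\mathsf T}\gamma_v\|^2}{\tilde\omega_v}\Big\}.$$
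At $t=0$ this has a non-degenerate minimum at $\gamma=0$, $\tilde\omega=1$. So there is a solution holomorphic in $t$ and the new data. By (S), the covariance of $U_A(t)Z$ is solvable along it.

Restrict to $t=0$ and to scatter matrices that are block diagonal for $W$ and $V\setminus W$. Fix the second blocks, and the data of patterns outside $\mathcal R_0$, at their base values. The likelihood is now invariant under changing the sign of $Z_{V\setminus W}$. By local uniqueness, all coefficients linking the two groups vanish.

On such parameters, $\ell$ is the contracted log-likelihood plus a function of the other parameters. So we obtain a branch of the contraction. Its covariance on $A'$ is a block of the covariance of $U_A(0)Z$, and Lemma 4 applies. ∎

**Lemma 10.** A pattern that takes part in an obstruction is not solvable.

*Proof.* Let $\mathcal R_0$ consist of the one or two patterns involved.

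For (O1), take the blocks $\{a\}$, $\{b\}$ and a directed path from $c$ to $R$. The contraction is design III if $a\in R$, and design IV otherwise.

For (O2), take the blocks $\{a\}$, $\{c\}$ and the interior of the trek, rooted at its own source. The contraction is a chain or a fork with pattern $\{a,c\}$, which is Markov equivalent to design II.

For (O3), we may assume by symmetry that $c$ is not the source. Take the blocks $\{c\}$ and the rest of the trek, rooted at the source. The contraction is design I.

Lemmas 8 and 9 complete the proof. ∎

### 4.5 The Dichotomy

**Theorem 2.** For a multinomial or Gaussian design $(G,\mathcal R)$, the following are equivalent:

1. The MLE is a rational function of the data.
2. The MLE is expressible by radicals on some non-empty open set of data.
3. Every pattern is strongly d-convex, and $R\cap T$ d-separates $R\setminus T$ from $T\setminus R$ for all patterns $R,T$.
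4. All patterns are ancestral in one DAG $G^*$ Markov equivalent to $G$.

*Proof.* Clearly (1) implies (2), and (3) and (4) are equivalent by Theorem 1.

Under (2), the set $V$ is solvable, and hence so is every pattern. By Lemma 10 there is no obstruction, so Theorem 1 gives (3).

The implication (4)⇒(1) is the classical factorization. Each $p_R$ is the product of the conditional distributions of its vertices in $G^*$, so $\ell$ is a sum of separate terms for the vertices. In the multinomial case,
$$\hat p(x)=\prod_{v\in V}\frac{N_v(x_{fa(v)})}{N_v(x_{pa(v)})},\tag{4}$$
where families are taken in $G^*$ and $N_v$ counts over all samples that record $v$. In the Gaussian case, one regresses $X_v$ on its $G^*$-parents in the same samples. ∎

**Remark 1.** Theorem 2 has four immediate consequences.

- For one extra sample on $R$, the strong d-convex hull of $R$ is the smallest enlargement of $R$ that gives a closed form.
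- For compatible patterns, the estimated interventional distributions of every DAG in the class are rational. Otherwise, in every DAG of the class, the estimate of some $P(x_v\mid do(x_{pa(v)}))$ is not expressible by radicals.
- The ML degree is one or at least five. The value five occurs for binary design I (Hoşten and Sullivant, 2007).
- Unions and intersections of ancestral sets are ancestral. So every DAG model with a closed form satisfies the lattice independences that Andersson and Perlman (1991) attach to $\mathcal R$.

**Remark 2.** Unknown Gaussian means do not change Theorem 2. For sufficiency, add intercepts. For necessity, Lemma 3 has the same proof, and we restrict the principal branch to data whose sample sums are zero. The fitted mean is then zero by sign symmetry, and Lemma 4 reduces the problem to the centered case.

The absence of a general formula could still leave many individual estimates expressible by radicals. The next result excludes this.

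**Theorem 3.** Fix an incompatible multinomial design. Among the data vectors with all counts in $\{1,\dots,B\}$, the proportion having an MLE whose cell probabilities are all expressible by radicals over $\mathbb Q$ is $O(B^{-1/2}\log B)$.

*Proof.* Choose a cell probability $h$ that is not solvable. Since $\mathcal L$ is irreducible and defined over $\mathbb Q$, the function $h$ has a minimal polynomial $m$ over $\mathbb Q(u)$, and its Galois group is not solvable.

By Hilbert's irreducibility theorem, $m$ stays irreducible with the same group at all rational $u$ outside a thin set. A thin subset of $\mathbb Q^d$ contains $O(B^{d-1/2}\log B)$ integer points of height at most $B$ (Serre, 1992, Proposition 3.3.5 and Theorem 3.4.4).

With positive counts, every MLE is interior and gives a point of $\mathcal L$. So outside the thin set, its value of $h$ is a root of an irreducible polynomial with an unsolvable group. ∎

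An incompatible design may still allow a formula for the margin of one pattern. This happens only when the estimation problem collapses onto that pattern.

**Theorem 4.** For $H\in\mathcal R$, the following are equivalent:

1. The MLE of the margin on $H$ is rational.
2. It is expressible by radicals on some non-empty open set of data.
3. Some DAG Markov equivalent to $G$ has $An(H)\cap An(R)\subseteq R$ for every $R\in\mathcal R$.

In that case it equals the MLE in the induced model on $H$, computed from the samples restricted to $H$.

*Proof.* Suppose that $H$ is ancestral and that, for every pattern $R$,
$$z\to v,\quad z\in H,\quad v\in An(R)\setminus H\quad\Longrightarrow\quad z\in R.\tag{5}$$
Then the law of $X_{R\setminus H}$ given $X_H$ depends only on $X_{R\cap H}$ and on parameters outside $H$. So $\ell$ splits into the log-likelihood of $G_H$ with patterns $R\cap H$, plus a function of the other parameters.

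Under condition (3), the set $H$ and all sets $R\cap H$ are ancestral, and (5) holds. Theorem 2 applied to $G_H$ gives (1) and the last assertion. Clearly (1) implies (2).

Assume (2). By Lemma 10, and Theorem 1 for the family $\{H\}$, we may replace $G$ by an equivalent DAG in which $H$ is ancestral. If (5) failed, extending $z\to v$ along a directed path to its first vertex in $R$ would give (O3) for $H$ and $R$. This contradicts Lemma 10, so $\ell$ splits as above.

The data of the smaller design are a surjective linear image of $u$. By Lemma 4, its full vertex set is solvable. By Lemma 10 and Theorem 1, all sets $R\cap H$ are ancestral in some DAG equivalent to $G_H$. Substituting that DAG for $G_H$ preserves acyclicity, the skeleton and the V-structures of $G$. Together with (5), this gives (3). ∎

## 5 Illustrative Analysis

Take the running example of Deng et al. (2026), with multinomial variables and edges
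$$A\to B,\quad A\to X,\quad B\to X,\quad X\to D,\quad D\to Y,\quad B\to Y,\quad C\to Y.$$
The d-convex hull of $\{X,Y\}$ is $\{X,B,D,Y\}$. Its strong d-convex hull is $H=\{X,B,C,D,Y\}$.

**Example 1.** Let $\mathcal R=\{H,\{X,D\},\{X,B\}\}$. These patterns are not nested, and none is ancestral in $G$. All are ancestral in the equivalent DAG with $X\to B$, $X\to D$, $X\to A$ and $B\to A$. So (4) gives the MLE, and with it all possible effects of $X$ on $Y$.

**Example 2.** Let $\mathcal R=\{H,\{A,X\}\}$. Both patterns are strongly d-convex, so either extra sample alone leaves a closed form. The edge between $A$ and $B$ is (O3), so the two together do not.

**Example 3.** Let $\mathcal R=\{\{X,B,D,Y\}\}$. The only variable ever missing is $C$, which is neither a confounder nor a mediator. Yet $D\to Y\leftarrow C$ is (O1).

Here the causal effect itself has no closed form. The blocks $\{X,D\}$, $\{C\}$ and $\{Y\}$ contract the design to design III. In the proof of Lemma 9, the truncated factorization for $P(Y=0\mid do(X=0))$ becomes $p'(Y=0\mid X=0)$ at $t=0$. The proof of Lemma 8 shows that this is not solvable. By (S) and Lemma 4, neither is $P(Y=0\mid do(X=0))$.

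## 6 Conclusion

When complete cases are available, strong d-convexity and a pairwise separation condition decide whether a Bayesian network has a closed-form MLE from incomplete data. Allowing radicals adds no cases beyond the rational ones.

The result has three limits. First, complete cases cannot simply be omitted. The Gaussian chain $a\to b\to c$ observed only on $\{a,b\}$ and $\{a,c\}$ has a rational MLE on an open set of data, although $\{a,c\}$ is not d-convex. Second, the Gaussian statement concerns formulas in which the sample sizes are variables. Third, Theorem 4 covers the margins of the patterns, not arbitrary margins or causal effects. Its condition (3) is sufficient for any set $H$, by the same factorization on $An(H)$. We have not proved that it is necessary in that generality.
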